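# Proximity bounds for smoothed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
We bound the distance between the optimal solutions of $\max c^\top x : Ax=b,\ x\in\mathbb Z^n_{\ge0}$ and those of its linear relaxation when arbitrary data are slightly perturbed. If $A$ has $m$ rows and entries in $[-H,H]$, this distance can be of order $H^m$. We draw each entry of $A$ and $c$ independently from an arbitrary window of $N$ consecutive integers in $[-H,H]$, where $N\ge \mathrm{poly}(n)\log (2H)$, and we perturb $b$ to the same relative precision. For $n\ge2m$ we prove that, with probability $0.99$, the distance is at most $\mathrm{poly}(n,H/N)\,H^{m/(n-m)}$. Both polynomials have absolute degree. For fixed $n\ge 3m$ we also obtain a bound of order $(H/N)(H/N+H^{m/(n-m)})$ for all $b$ simultaneously. If $m\geq 2$, its exponent in $H$ is optimal both for $N=H^{o(1)}$ and for $H/N$ a large constant.

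**Mathematics Subject Classification** 11H06 · 52C07 · 68Q87 · 90C10

## 1 Introduction

Consider the integer program

$$\max\ c^\top x\ :\ Ax=b,\quad x\in\mathbb Z^n_{\ge0},\tag{1}$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$, where the entries of $A$ and $c$ lie in $[-H,H]$. We write $\operatorname{prox}(A,b,c)$ for the largest Euclidean distance between an optimal solution of (1) and an optimal vertex of its linear relaxation.

In the worst case this distance is exponential in $m$, however large $n$ is. Take any $c<0$ and the constraints

$$Hx_1-x_2=1,\qquad Hx_i-x_{i+1}=0\quad(2\le i\le m).\tag{2}$$

The optimal vertex has $x_{m+1}=0$, while every integer solution has $x_{m+1}\ge(H-1)H^{m-1}$.

Celaya and Henk [8] found that random matrices behave much better. For them the relevant scale is $\Delta(A)^{1/(n-m)}$, where $\Delta(A)=\sqrt{\det AA^\top}\le(\sqrt nH)^m$. Their theorem concerns a uniformly random kernel lattice of large determinant in fixed dimension. It measures the distance to a feasible integer point, and it requires $b$ to lie deep in the cone of a basis.

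We ask whether this scale also governs optimal solutions, in growing dimension, near every instance. We use a smoothed model. An adversary assigns to each entry of $A$ and $c$ a window of $N$ consecutive integers, and the entry is drawn uniformly from its window. The vector $b$ is perturbed to the same relative precision. Our main result says that if $n\ge2m$ and $N\ge(n/\delta)^C\log(2H)$, then

$$\mathbf P\left(\operatorname{prox}(A,b,c)>\Big(\frac{nH}{\delta N}\Big)^{C}H^{m/(n-m)}\right)\le\delta,\tag{3}$$

where $C$ is an absolute constant.

At one extreme, only the last $O(\log n+\log\log H)$ bits of the entries of $A$ and $c$ are random. Then (3) already replaces the exponential worst case by a polynomial in $n$ and $H$. At the other extreme $H/N$ is bounded. Then (3) gives the scale of [8] for optimal solutions, with a factor polynomial in the dimension.

A second theorem treats all right-hand sides at once, at the cost of a factor $\binom nm$ in the bound and in the required $N$. Together with a lower bound, it determines the exponent for small noise. For fixed $m\ge2$ and $n\ge3m$, and $N=H^{o(1)}$ at least a large multiple of $\log H$, the worst smoothed proximity over all $b$ is $H^{2-o(1)}$. Thus the noise lowers the exponent from $m$ to exactly $2$.

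### 1.1 Related work

Worst-case bounds begin with Cook et al. [9]. Eisenbrand and Weismantel [11] showed that some optimal solution lies within $\ell_1$-distance $m(2mH+1)^m$ of an optimal vertex. Aliev, Averkov, Jones and Oertel [2] recently proved the asymptotically tight Euclidean bound $\Delta(A)-1$. By (2), no bound valid for all instances can be polynomial in $n$ and $H$.

Besides [8], there are several average-case results. Aliev, Henk and Oertel [3] treat feasible points of random knapsacks in fixed dimension. Oertel, Paat and Weismantel [17] fix $A$ and average over $b$, and their bound is again exponential in $m$. Borst, Dadush and Mikulincer [7] bound the integrality gap of random binary programs with $n\ge\mathrm{poly}(m)$.

Smoothed analysis is due to Spielman and Teng [19]. It has been applied to condition numbers of linear programs [6,10], to the complexity of integer programs [18], and to the stability of optima over $0/1$ polytopes [13]. We know of no earlier smoothed bound for proximity.

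Our main tool is a bound on the covering radius of $\ker A\cap\mathbb Z^n$. For centred discrete Gaussian matrices with many more columns than rows, the last minimum of this lattice was bounded by Aggarwal and Regev [1] and by Kirshanova et al. [15]. Baker and Masser [4] studied its first minimum for uniform matrices in fixed dimension. Our bound allows any centre and any $n>m$.

### 1.2 Outline of proof

As in [8], we separate the covering radius $\mu$ of the kernel lattice from the conditioning of the relaxation. In [8] both are controlled through the equidistribution of sublattices, which is not available near a fixed matrix.

In Sect. 3 we expose one row at a time. The pigeonhole argument of Siegel's lemma gives many short vectors that are annihilated by the other rows and nearly annihilated by the unperturbed part of this row. A collision count, like the one used for random subset sums in [14], shows that the row takes many values on these vectors. This forces the row multipliers of any short dual vector to be close to fractions with small denominators. A union bound then excludes such fractions.

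In Sect. 4 we control the optimal basis without a union bound over all bases. We use a discrete form of the convex boundary argument of [6,10], the threshold argument of the isolation lemma [16], and the concavity of the optimal value in $b$. Section 5 combines these estimates and proves the lower bound.

We have not optimized $C$. For $m<n<2m$ our bound contains an additional factor $(nH)^{m/(n-m)}/H$, and we do not know whether it is needed. We also do not know whether (3) holds for an unperturbed $b$ of arbitrary size.

## 2 Main results and notation

### 2.1 Notation

Throughout, $1\le m<n$ and $d:=n-m$. We write $A_j$ for the $j$th column of $A$, and $A_\sigma$ for the columns indexed by $\sigma\subseteq[n]$. We set $\bar\sigma:=[n]\setminus\sigma$. The matrix obtained by appending the row $c^\top$ to $A$ is denoted by $M$. If $\sigma$ is a basis of $A$ and $j\notin\sigma$, then $u^j$ denotes the vector in $\ker A$ with $u^j_j=1$ and support in $\sigma\cup\{j\}$.

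Let $\Lambda:=\ker A\cap\mathbb Z^n$. Its covering radius $\mu$ is the largest Euclidean distance from a point of $\ker A$ to $\Lambda$. Note that $\mu\ge1/2$. The constants in $\ll$ and $O(\cdot)$ are absolute, except in Sect. 5.3.

### 2.2 Definition of $\operatorname{prox}(A,b,c)$

If (1) has an optimal solution, then so does its relaxation. In this case we put

$$\operatorname{prox}(A,b,c):=\sup\|x^*-z^*\|_2,$$

where $x^*$ ranges over the optimal vertices of the relaxation and $z^*$ over all optimal solutions of (1). Otherwise we put $\operatorname{prox}(A,b,c):=0$.

### 2.3 The smoothed model

**Definition 1** Let $1\le N\le H$ be integers. A random matrix or vector is *$(N,H)$-smoothed* if its entries are independent and each is uniform on a set of $N$ consecutive integers in $[-H,H]$. These sets are arbitrary and may differ from entry to entry.

We abbreviate

$$\rho:=H/N,\qquad r:=(nH)^{m/d}.$$

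### 2.4 Main results

In the following statements $C$ is a sufficiently large absolute constant and $0<\delta<1$.

**Theorem 1** *Let $M$ be $(N,H)$-smoothed with $N\ge(n/\delta)^C\log(2H)$. Let $b$ be $(N',H')$-smoothed and independent of $M$, and put $\rho':=H'/N'$. Then with probability at least $1-\delta$,*

$$\operatorname{prox}(A,b,c)\le(n\rho\rho'/\delta)^C\,r\,(1+r/H).$$

*If $n\ge2m$, the right-hand side can be replaced by $(n\rho\rho'/\delta)^CH^{m/d}$.*

Inequality (3) is the case $\rho'\le\rho$. The choice $N'=1$ is allowed, so a right-hand side of polynomial size need not be perturbed. If $n\ge(1+\alpha)m$ for a fixed $\alpha>0$, the bound is polynomial in $n$, $H$, $\rho'$ and $1/\delta$.

**Theorem 2** *Let $M$ be $(N,H)$-smoothed with $N\ge\binom nm(n/\delta)^C\log(2H)$. Then with probability at least $1-\delta$,*

$$\sup_{b\in\mathbb Z^m}\operatorname{prox}(A,b,c)\le\binom nm(n/\delta)^C\,\rho\,\big(\rho+r+r^2/N\big).$$

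*If $n\ge3m$, the last factor can be replaced by $\rho+H^{m/d}$.*

**Theorem 3** *For $2\le m<n$ there is a constant $K_n$ with the following property. If $\rho\ge K_n$ and $N\ge K_n\log H$, then there is an $(N,H)$-smoothed $M$ such that, with probability at least $1/2$,*

$$\sup_{b\in\mathbb Z^m}\operatorname{prox}(A,b,c)\ge K_n^{-1}\big(\rho^2N^{-1/(m-1)}+H^{m/d}\big).$$

*This remains true if only the nearest optimal solution of (1) is counted.*

For fixed $n\ge3m$, Theorems 2 and 3 agree up to a constant factor when $\rho$ is a large constant. They agree up to a factor $H^{o(1)}$ when $N=H^{o(1)}$. Both upper bounds rest on the next theorem.

**Theorem 4** *Let $A$ be $(N,H)$-smoothed with $N\ge(n/\delta)^C\log(2H)$. Then with probability at least $1-\delta$, the matrix $A$ has rank $m$ and*

$$\mu\le(n/\delta)^C\big(\rho+r+r^2/N\big).$$

## 3 Geometry of numbers of a smoothed kernel

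### 3.1 Two elementary lemmas

**Lemma 1** *Let $a\in\mathbb Z^k$ be $(N,H)$-smoothed, where $k\le n$.*

1. *Let $g_1,\dots,g_k$ generate a finite abelian group $G$. If every $g_j$ has order at most $N/n$, then $\sum a_jg_j$ takes each value with probability at most $3/|G|$. Otherwise it takes each value with probability at most $n/N$.*
2. *If $y\in\mathbb Z^k$ is primitive, then*
$$\mathbf P(a^\top y=0)\le \frac n{N^2}+\frac3{N\|y\|_\infty}.$$

*Proof* Let $q_j$ be the order of $g_j$. Each residue of $a_j$ modulo $q_j$ has probability at most $\lceil N/q_j\rceil/N$. If some $q_j$ exceeds $N/n$, this is at most $n/N$, and we condition on the other coordinates. Otherwise it is at most $(1+1/n)/q_j$ for every $j$. The joint law of the residues is then at most $3$ times the uniform law, whose image is uniform on $G$.

For part 2, say $|y_1|=\|y\|_\infty=:h$. The equation requires $\sum_{j\ge2}a_jy_j\equiv0\pmod h$, and $y_2,\dots,y_k$ generate $\mathbb Z/h\mathbb Z$. By part 1 this has probability at most $n/N+3/h$. The equation then determines $a_1$. □

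The second lemma is a version of Vinogradov's lemma on small fractional parts.

**Lemma 2** *Let $0\in V\subseteq\mathbb Z\cap[-X,X]$, and suppose that $\alpha v$ is within $\zeta$ of an integer for every $v\in V$. If $|V|>8X\zeta+2$, then there is a fraction $p/q$ with $q\mid\gcd V$ and*

$$|\alpha-p/q|\le\zeta/\max_{v\in V}|v|.$$

*Proof* Let $k_v$ be an integer nearest to $\alpha v$. The points $(v,k_v)$ lie in a parallelogram of area $4X\zeta$. By Pick's formula, a lattice polygon of area $S>0$ contains at most $2S+2$ lattice points. Hence these points lie on a line through the origin. Write its slope as a reduced fraction $p/q$. Then $q\mid v$ and $|v|\,|\alpha-p/q|\le\zeta$ for all $v\in V$. □

### 3.2 The values of one row

For the rest of this section $A$ is $(N,H)$-smoothed and $R:=\lceil r\rceil$. The parameter $\eta>0$ is smaller than a suitable absolute constant, and

$$N\ge(n/\eta)^3\log(2H).\tag{4}$$

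**Proposition 1** *Fix $i\in[m]$. With probability $1-O(\eta)$ there is a set $V\subset\mathbb Z$ containing $0$ such that:*

(a) *for each $v\in V$ there is $y\in\mathbb Z^n$ with $Ay=ve_i$ and $\|y\|_\infty\le R$;*

(b) $\eta NR\le\max_{v\in V}|v|\le2nNR$;

(c) $|V|\gg\eta^2N\min(N,R)/n$;

(d) $\gcd V\le1/\eta$.

*Proof* Condition on all rows but the $i$th, and let $\Gamma$ be the lattice of integer vectors annihilated by them. Let $a$ be the $i$th row, and let $a^0$ be the vector of left endpoints of its windows. Define

$$\|y\|_*:=\max\Big\{\|y\|_\infty,\ \frac{|y^\top a^0|}{nN}\Big\},\qquad \Gamma(h):=\{y\in\Gamma:\|y\|_*\le h\},\qquad T:=|\Gamma(R)|.$$

None of these depends on $a$. Put $V:=\{a^\top y:y\in\Gamma(R)\}$. Then (a) holds. The upper bound in (b) follows from

$$|y^\top(a-a^0)|\le nN\|y\|_\infty.\tag{5}$$

*Step 1: $T\ge NR$.* On $\{0,\dots,R\}^n$ each of the other rows takes at most $nH(R+1)$ values. The values of $x^\top a^0$ are covered by $\lceil H/N\rceil\le nH/N$ intervals of length $nNR$. Hence at least

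$$(R+1)^{d+1}N/(nH)^m\ge NR$$

points agree on the other rows and fall into the same interval. Their differences lie in $\Gamma(R)$.

In particular $T>2R+1$, so $\Gamma(R)$ is not contained in a line. Let $y^{1}$ be a $\|\cdot\|_*$-shortest nonzero vector of $\Gamma$, and let $y^2$ be a shortest one independent of $y^1$. Both lie in $\Gamma(R)$. Let $\Pi$ be the plane they span.

*Step 2: if $h\le R/5$ and $\Gamma(h)\not\subseteq\Pi$, then*

$$|\Gamma(h)|\le(10h/R)^3\,T.\tag{6}$$

By the choice of $y^1$ and $y^2$, the set $\Gamma(h)$ contains three independent vectors. Every point of their span $U$ is within $3h/2$ of $\Gamma$ in the norm $\|\cdot\|_*$. In the ball of radius $R/2$ in $U$, take a maximal set with mutual distances greater than $5h$. By comparing volumes, it has at least $(R/10h)^3$ points. Move each of them to a nearest lattice point. The new points have mutual distances greater than $2h$ and norms at most $R-h$. The corresponding translates of $\Gamma(h)$ are disjoint subsets of $\Gamma(R)$, which gives (6).

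*Step 3: proof of (b).* Some multiple $y\in\Gamma(R)$ of $y^1$ has $\|y\|_*>R/2$. If $\|y\|_\infty<R/4$, then (5) gives $|a^\top y|\ge nNR/4$. Otherwise we vary only the entry of $a$ at a largest coordinate of $y$, and obtain

$$\mathbf P(|a^\top y|<\eta NR)\le(8\eta N+1)/N\ll\eta.$$

*Step 4: proof of (c).* The plane $\Pi$ projects injectively onto some two coordinates. For $h\ge1$ it therefore contains at most $9h^2$ integer vectors with $\|y\|_\infty\le h$. Put $h_0:=\min(\eta N/n,R/5)$. By Lemma 1, the probability that $a^\top y=0$ for some primitive $y\in\Pi$ with $\|y\|_\infty\le h_0$ is

$$\ll nh_0^2/N^2+h_0/N\ll\eta.\tag{7}$$

For distinct $x,x'\in\Gamma(R)$, write $x-x'=ky$ with $y\in\Gamma$ primitive and $1\le k\le2R/\|y\|_*$. Let $Z$ count the ordered pairs with $a^\top y=0$, omitting those with $y\in\Pi$ and $\|y\|_\infty\le h_0$. By (5), $a^\top y=0$ is possible only if $\|y\|_*=\|y\|_\infty$. Lemma 1 now gives

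$$\mathbf E Z\le\frac{nT^2}{N^2}+\frac{3T^2}{Nh_0}+T\sum_{y\in\Gamma(R/5)\setminus\Pi}\frac{2R}{\|y\|_*}\cdot\frac{3}{N\|y\|_*}.$$

Splitting the last sum dyadically and using (6), we get $\sum\|y\|_*^{-2}\ll T/R^2$. Step 1 gives $T\le T^2/(NR)$. Therefore

$$T+\mathbf EZ\ll\frac{nT^2}{\eta N\min(N,R)}.$$

By (7) and Markov's inequality, with probability $1-O(\eta)$ the number of all pairs in $\Gamma(R)^2$ with $a^\top x=a^\top x'$ is $\ll nT^2/(\eta^2N\min(N,R))$. By Cauchy–Schwarz this number is at least $T^2/|V|$. This proves (c).

*Step 5: proof of (d).* Triangulate $\operatorname{conv}(0,y^1,y^2)$ using all its lattice points. A triangle at the origin yields a basis $u,u'\in\Gamma(R)$ of $\Pi\cap\mathbb Z^n$. It suffices to bound $g:=\gcd(a^\top u,a^\top u')$.

Since $\Pi\cap\mathbb Z^n$ is primitive, the pairs $(u_j,u'_j)$ generate $\mathbb Z^2$. So Lemma 1 gives $\mathbf P(q\mid g)\le3/q^2$ for $q\le N/n$. With probability $1-O(\eta)$, then, $g$ has no divisor in $(1/\eta,N/n]$, and in particular $g\ne0$.

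For primes $p>N/n$ we eliminate a variable, as in Ekedahl's sieve [12]. Fix $j$ with $u_j\ne0$. At most $\log_2R$ such primes divide $u_j$. Since $u$ is primitive, each of them divides $a^\top u$ with probability at most $n/N$.

For the remaining primes, put $y:=u_ju'-u'_ju\neq 0$. The integer $a^\top y$ is a multiple of $g$, does not depend on $a_j$, and vanishes with probability at most $1/N$. If it is nonzero, it has at most $\log_2(2nHR^2)$ prime factors. Each prime factor $p>N/n$ with $p\nmid u_j$ divides $a^\top u$ with probability at most $n/N$ over $a_j$.

Altogether, $g$ has a prime factor above $N/n$ with probability $\ll n^3\log(2H)/N\le\eta$. Outside these events all prime factors of $g$ are at most $1/\eta$. If $g>1/\eta$, then $g$ would have a divisor in $(1/\eta,1/\eta^2]$, which has been excluded. □

### 3.3 The dual lattice

**Proposition 2** *Let $c_0>0$ be a sufficiently small absolute constant, and put*

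$$\varepsilon:=\frac{c_0\eta^4}{n^2(\rho+R+R^2/N)}.$$

*With probability $1-O(m\eta)$, the matrix $A$ has rank $m$ and the following holds. Whenever $w\in\mathbb Z^n$ and $\theta\in\mathbb R^m$ satisfy $\|w-A^\top\theta\|_1\le\varepsilon$, we have $w=A^\top\theta^0$ for a vector $\theta^0$ of fractions with denominators at most $1/\eta$. In particular, $[\mathbb Z^m:A\mathbb Z^n]\le\eta^{-2m}$.*

*Proof* By the Schwartz–Zippel lemma, the rank is $m$ with probability at least $1-m/N$.

Modulo $\mathbb Z^m$ there are at most $\eta^{-2m}$ vectors $\theta^0$ of the stated kind. Put $Q_0:=9\eta^{-3}$, and consider one whose least common denominator $Q$ exceeds $Q_0$. By Lemma 1, $A_j^\top\theta^0$ takes each value in $\frac1Q\mathbb Z/\mathbb Z$ with probability at most $3/Q$. At most $3Q/Q_0$ of these values are within $1/Q_0$ of zero. The columns are independent. Hence the probability that some such $\theta^0$ satisfies $\operatorname{dist}_\infty(A^\top\theta^0,\mathbb Z^n)<1/Q_0$ is at most

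$$\eta^{-2m}(9/Q_0)^n\le\eta.$$

Assume that this does not happen, and that the conclusion of Proposition 1 holds for every $i$. Let $w$ and $\theta$ be given. If $Ay=ve_i$ with $y\in\mathbb Z^n$ and $\|y\|_\infty\le R$, then $\theta_iv$ is within $\varepsilon R$ of the integer $w^\top y$.

We apply Lemma 2 with $X=2nNR$ and $\zeta=\varepsilon R$. Its hypothesis holds by (c) and (4), because

$$8X\zeta\le16c_0\eta^4N\min(N,R)/n.$$

By (b) and (d) we obtain fractions $\theta_i^0$ with denominators at most $1/\eta$ and $|\theta_i-\theta^0_i|\le\varepsilon/(\eta N)$. Thus

$$\|w-A^\top\theta^0\|_\infty\le\varepsilon+m\rho\varepsilon/\eta<1/Q_0.$$

By our assumption, $\theta^0$ has least common denominator $Q\le Q_0$. Since $w-A^\top\theta^0\in\frac1Q\mathbb Z^n$, this vector is zero.

Finally, $[\mathbb Z^m:A\mathbb Z^n]$ is the number of $\theta\in\mathbb R^m/\mathbb Z^m$ with $A^\top\theta\in\mathbb Z^n$. Each of these equals some $\theta^0$, because $A^\top$ is injective. □

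*Proof of Theorem 4* Take $\eta$ to be a small absolute multiple of $\delta/m$. The dual lattice $\Lambda^*$ is the orthogonal projection of $\mathbb Z^n$ onto $\ker A$. Its nonzero vectors have the form $w-A^\top\theta$, with $w\in\mathbb Z^n$ outside the row space of $A$. By Proposition 2, the Euclidean length $\lambda_1(\Lambda^*)$ of a shortest one exceeds $\varepsilon/\sqrt n$.

Banaszczyk's transference theorem [5] states that $\mu\,\lambda_1(\Lambda^*)\le d/2$ for every $d$-dimensional lattice. Hence $\mu\le n^{3/2}/\varepsilon$, which is the claim. □

The covering radius is used only through the next lemma, which is the rounding step of [8].

**Lemma 3** *Let $b\in A\mathbb Z^n$, and let $x\ge0$ satisfy $Ax=b-\mu A\mathbf 1$. Then (1) has a feasible solution $z$ with $x\le z\le x+2\mu\mathbf 1$.*

*Proof* The integer solutions of $Az=b$ form a translate of $\Lambda$. One of them is within distance $\mu$ of $x+\mu\mathbf 1$. □

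## 4 Typical conditioning of the relaxation

In this section $\tau$ is an integer with $1\le\tau\le N$, and $\kappa:=nH/\tau$. We write $\varphi(b)$ for the optimal value of the relaxation with right-hand side $b\in\operatorname{cone}(A)$.

### 4.1 The size of optimal solutions

**Definition 2** A matrix $S\in\mathbb R^{k\times n}$ is *$\tau$-controlled* if one of the following holds.

(P) $\|Sx\|_\infty\ge\tau\|x\|_\infty$ for all $x\ge0$.

(S) Every $v\in\mathbb R^k$ equals $Sx$ for some $x\ge0$ with $\|x\|_\infty\le\|v\|_\infty/\tau$.

**Lemma 4** *An $(N,H)$-smoothed $k\times n$ matrix is $\tau$-controlled with probability at least $1-6nk^2\tau/N$.*

*Proof* Put $B:=[-\tau,\tau]^k$, and let

$$K_j:=\Big\{-\sum_{l\ne j}x_lS_l:\ 0\le x_l\le1\Big\}.$$

This convex set is independent of $S_j$. Call $j$ bad if $S_j+B$ meets $K_j$ but is not contained in it.

If $j$ is bad, then $S_j+B$ contains a boundary point $p$ of $K_j$. Let $h$ be an outer normal at $p$, let $|h_i|=\|h\|_\infty$, and put $t:=2k\tau+1$. Then

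$$h^\top\big(S_j+t\operatorname{sign}(h_i)e_i\big)\ge h^\top p-\tau\|h\|_1+t\|h\|_\infty>h^\top p+\tau\|h\|_1.$$

So $S_j$ lies in the convex set $K_j+B$, while one of the $2k$ points $S_j\pm te_i$ does not. For each $i$ and each sign, at most $t$ integer points on any line parallel to $e_i$ have this property. Hence $j$ is bad with probability at most $2kt/N\le6k^2\tau/N$.

Suppose that no $j$ is bad and that (P) fails. Take $x\ge0$ with $x_j=\|x\|_\infty=1$ and $\|Sx\|_\infty<\tau$. Then $S_j-Sx\in K_j$, so $S_j+B\subseteq K_j$. This gives $B\subseteq S[0,1]^n$, which is (S). □

**Lemma 5** *Suppose that $A$ and $M$ are $\tau$-controlled and that $A^\top\lambda\ge c$ has a solution. Then for every $b\in\operatorname{cone}(A)$, all optimal solutions $x^*$ of the relaxation and $z^*$ of (1) satisfy*

$$|\varphi(b)|\le\kappa\|b\|_\infty,\qquad\|x^*\|_\infty\le\frac{\kappa\|b\|_\infty}\tau,\qquad\|z^*\|_\infty\le\frac{\kappa\|b\|_\infty}\tau+3\kappa^2\mu.$$

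*Proof* If $A$ satisfies (P), then every feasible $x$ has $\|x\|_\infty\le\|b\|_\infty/\tau$, and all three claims follow.

So let $A$ satisfy (S). Given a dual feasible $\lambda$ and $v\in\mathbb R^m$, write $v=Ax$ as in (S). Then $\lambda^\top v\ge c^\top x\ge-\kappa\|v\|_\infty$. Thus $\|\lambda\|_1\le\kappa$, and duality gives the first claim.

Dual feasibility excludes any $x\ge0$ with $Ax=0$ and $c^\top x=1$. Hence $M$ satisfies (P), which gives the second claim.

For the third, apply (S) to $b-\mu A\mathbf 1$ and then use Lemma 3. This yields a feasible integer point $z$ with $\|z\|_\infty\le\|b\|_\infty/\tau+3\kappa\mu$. From $c^\top z\le c^\top z^*\le\varphi(b)$ we get

$$\|Mz^*\|_\infty\le\kappa\|b\|_\infty+3nH\kappa\mu.$$

Property (P) for $M$ completes the proof. □

### 4.2 Reduced costs

**Lemma 6** *Fix $A$ and $b$, and let $c$ be $(N,H)$-smoothed. With probability at least $1-3n\tau/N$ the following holds. For every optimal vertex $x^*$, with support $\sigma$, there is a vector $\lambda$ with $\lambda^\top b=\varphi(b)$ such that $s:=A^\top\lambda-c$ satisfies $s_\sigma=0$ and $s_j\ge\tau/n$ for all $j\notin\sigma$.*

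*Proof* With the other costs fixed, let $\gamma_j\in[-\infty,\infty]$ be the supremum of the values of $c_j$ for which some optimal solution of the relaxation has $x_j=0$. This threshold is independent of $c_j$. So with the stated probability, $|c_j-\gamma_j|>\tau$ for all $j$.

If $j\notin\sigma$, then $c_j\le\gamma_j$, and hence $c_j+\tau<\gamma_j$. We may therefore raise $c_j$ by more than $\tau$ and still have an optimal solution $x'$ with $x'_j=0$. Every feasible $x$ then satisfies

$$c^\top x+\tau x_j\le c^\top x'\le c^\top x^*.$$

Averaging over $j\notin\sigma$ shows that $x^*$ is optimal for the objective $c+(\tau/n)\mathbf 1_{\bar\sigma}$, with the same value. Take for $\lambda$ an optimal dual solution for this objective. □

### 4.3 Second differences of the optimal value

**Lemma 7** *Fix $A$ and $c$ as in Lemma 5, and let $b$ be $(N',H')$-smoothed. Let $t\ge1$ and $L\ge2$ be integers. Outside an event of probability at most*

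$$\frac{2mLt}{N'}+\frac{16m^2\kappa^2\rho'}{L},$$

*either $b\notin\operatorname{cone}(A)$, or for every $i$ we have $b\pm te_i\in\operatorname{cone}(A)$ and*

$$2\varphi(b)-\varphi(b+te_i)-\varphi(b-te_i)\le\frac t{2m\kappa}.\tag{8}$$

*Proof* Fix $i$ and condition on the other entries of $b$. The possible values of $b_i$ with $b\in\operatorname{cone}(A)$ form an integer interval $[k_0,k_1]$. On this interval $\varphi$ is a concave function $f$ of $b_i$, and $|f|\le\kappa H'$ by Lemma 5.

Discard the at most $2Lt$ values outside $[k_0+Lt,k_1-Lt]$. By concavity, $f$ has Lipschitz constant at most $4\kappa H'/(Lt)$ on $[k_0+(L-1)t,\ k_1-(L-1)t]$.

The second differences $2f(k)-f(k+t)-f(k-t)$ are nonnegative, and they telescope along each residue class modulo $t$. Their sum over the remaining values of $k$ is thus at most $8\kappa H't/L$. Hence at most $16m\kappa^2H'/L$ of them exceed $t/(2m\kappa)$. Divide by $N'$ and sum over $i$. □

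**Proposition 3** *Let $x^*$ be an optimal vertex with support $\sigma$. Suppose that the conclusion of Lemma 6 holds, and that $b\pm te_i\in\operatorname{cone}(A)$ and (8) hold for all $i$. Then $\sigma$ is a basis, and*

$$b+[-\omega,\omega]^m\subseteq\operatorname{cone}(A_\sigma),\qquad\text{where }\omega:=t/(2m).$$

*Proof* Let $b'\in\operatorname{cone}(A)$, and let $x'$ be optimal for $b'$. Then

$$\varphi(b')=\lambda^\top b'-s^\top x'\le\lambda^\top b'-\frac\tau n\sum_{j\notin\sigma}x'_j\le\lambda^\top b'-\frac1\kappa\operatorname{dist}_\infty\big(b',\operatorname{cone}(A_\sigma)\big).$$

Add these inequalities for $b'=b\pm te_i$ and compare with (8). We find that all $2m$ points $b\pm te_i$ are within $\ell_\infty$-distance $\omega$ of $\operatorname{cone}(A_\sigma)$. So every $h$ with $h^\top A_\sigma\ge0$ satisfies

$$h^\top b\ge t\|h\|_\infty-\omega\|h\|_1\ge\omega\|h\|_1.$$

This proves the inclusion. The columns of $A_\sigma$ therefore span $\mathbb R^m$. They are independent because $x^*$ is a vertex. □

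## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

Call a quantity *polynomial* if it is bounded by an absolute power of $n\rho\rho'/\delta$. Set

$$\tau:=\Big\lfloor\frac{\delta N}{60n^3}\Big\rfloor,\qquad L:=\Big\lceil\frac{128m^2\kappa^2\rho'}\delta\Big\rceil,\qquad t:=\Big\lfloor\frac{\delta N'}{16mL}\Big\rfloor.$$

Then $\tau\ge1$, and $\kappa$, $L$ and $H'/(t+1)$ are polynomial.

Outside an event of probability $\delta/4$, both $A$ and $M$ are $\tau$-controlled and the conclusion of Lemma 6 holds. If $t\ge1$, we also exclude the event of Lemma 7, which has probability at most $\delta/4$. Assume that (1) has an optimal solution $z^*$, so that the dual is feasible, and let $x^*$ be an optimal vertex. We show that $\|x^*-z^*\|_\infty/\mu$ is polynomial.

*Case 1: $t<2mnH\mu$.* Since $\mu\ge1/2$, this includes the case $t=0$, and $H'/(H\mu)$ is polynomial. Moreover $H/\tau\le\kappa$. So Lemma 5 bounds both $\|x^*\|_\infty$ and $\|z^*\|_\infty$ by a polynomial multiple of $\mu$.

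*Case 2: $t\ge2mnH\mu$.* Now Proposition 3 applies, with $\omega\ge nH\mu$ and with $H'/\omega$ polynomial. If $\|v\|_\infty\le\omega$, then $x^*_\sigma\pm A_\sigma^{-1}v\ge0$, and so

$$\|A_\sigma^{-1}v\|_\infty\le\|x^*\|_\infty\le\kappa H'/\tau.$$

Taking $v=\omega A_j/H$ for $j\notin\sigma$, we get

$$\|u^j\|_\infty\le\beta:=1+\kappa^2H'/\omega,$$

and $\beta$ is polynomial. It follows that $s_j=s^\top u^j=-c^\top u^j\le nH\beta$.

Since $\|\mu A\mathbf 1\|_\infty\le\omega$, the vector $b-\mu A\mathbf 1$ lies in $\operatorname{cone}(A_\sigma)$. Lemma 3 gives a feasible integer point $z$ with $z_j\le2\mu$ for $j\notin\sigma$. On the feasible region we have $c^\top x=\lambda^\top b-s^\top x$. The optimality of $z^*$ thus implies

$$\frac\tau n\sum_{j\notin\sigma}z^*_j\le s^\top z^*\le s^\top z\le2n^2H\beta\mu.$$

Finally $z^*-x^*=\sum_{j\notin\sigma}z_j^*u^j$, and so $\|z^*-x^*\|_\infty\le2n^2\kappa\beta^2\mu$.

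In both cases we conclude by Theorem 4, applied with $\delta/2$, and the inequality

$$\rho+r+r^2/N\le2\rho\, r(1+r/H).$$

If $n\ge2m$, then $r\le nH^{m/d}\le nH$, which gives the second form of the bound. □

### 5.2 Proof of Theorem 2

For all right-hand sides at once we have to control every basis. In return, the conditioning enters only to the first power.

**Proposition 4** *Let $M$ be integral with entries in $[-H,H]$, and let $\tau>0$. Suppose that every $m\times m$ submatrix of $A$ and every $(m+1)\times(m+1)$ submatrix of $M$ has an inverse with entries at most $1/\tau$ in absolute value. Then for every $b\in\mathbb Z^m$,*

$$\operatorname{prox}(A,b,c)\le8n^{5/2}\mu H/\tau.$$

*Proof* Let $x^*$ and $z^*$ be optimal, and put $b':=b-\mu A\mathbf 1$. We find a basis $\sigma$ and a nonzero $g\in\mathbb R^{m+1}$ such that $s:=M^\top g$ satisfies

$$s_\sigma=0,\qquad s_j\ge\tfrac\tau2\|g\|_\infty\|u^j\|_\infty\quad(j\notin\sigma),\tag{9}$$

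$$s^\top x^*\le 2\mu\, s^\top\mathbf 1,\qquad s^\top z^*\le2\mu\,s^\top\mathbf 1.\tag{10}$$

This suffices. Indeed, $x^*-z^*=\sum_{j\notin\sigma}(x_j^*-z_j^*)u^j$, and so

$$\|x^*-z^*\|_\infty\le\frac{2s^\top(x^*+z^*)}{\tau\|g\|_\infty}\le\frac{8\mu\,s^\top\mathbf 1}{\tau\|g\|_\infty}\le\frac{8n^2\mu H}\tau.$$

*Case 1: $b'\in\operatorname{cone}(A)$.* Let $\sigma$ be a primal and dual feasible basis for $b'$, with dual solution $\lambda$. Put $g:=(\lambda,-1)$, so that $s=A^\top\lambda-c\ge0$ and $s_\sigma=0$. Lemma 3 gives a feasible integer point $z$ with $s^\top z\le2\mu\,s^\top\mathbf 1$. Optimality gives $s^\top x^*\le s^\top z^*\le s^\top z$, which proves (10).

For $j\notin\sigma$, the Schur complement of $A_\sigma$ in $M_{\sigma\cup\{j\}}$ is $-s_j$. Hence $s_j>0$, and block inversion yields

$$M_{\sigma\cup\{j\}}^{-1}-\begin{pmatrix}A_\sigma^{-1}&0\\0&0\end{pmatrix}=\frac1{s_j}\,u^j_{\sigma\cup\{j\}}\,g^\top.$$

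The entries on the left are at most $2/\tau$ in absolute value. This proves (9).

*Case 2: $b'\notin\operatorname{cone}(A)$.* Some facet of the cone separates $b'$. So there is a vector $h$ with $h^\top A\ge0$ and $h^\top b'<0$ that is orthogonal to a set $F$ of $m-1$ columns. Put $g:=(h,0)$. Every feasible $x$ satisfies $s^\top x=h^\top b<\mu\,s^\top\mathbf 1$, which proves (10).

For each $j\notin F$ we have $s_j>0$, and $h^\top/s_j$ is a row of $A_{F\cup\{j\}}^{-1}$. Thus $\|h\|_\infty/s_j\le1/\tau$. Fix $k\notin F$ and put $\sigma:=F\cup\{k\}$. For $j\notin\sigma$ we must check that

$$|u^j_l|\,\|h\|_\infty/s_j\le2/\tau\qquad\text{for all } l\in\sigma\cup\{j\}.$$

This holds for $l=j$ and $l=k$, because $u^j_j=1$ and $u^j_k=-s_j/s_k$. For $l\in F$, the vector $u^j_l\,h^\top/s_j$ is the difference between the rows indexed by $l$ of $A_{F\cup\{j\}}^{-1}$ and $A_\sigma^{-1}$. This proves (9). □

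To prove Theorem 2, let $S$ be one of the at most $n\binom nm$ submatrices in Proposition 4. It is singular with probability at most $n/N$. By Cramer's rule, a nonzero entry $(S^{-1})_{lk}$ equals $1/(S_{kl}-\gamma)$, where $\gamma$ depends only on the other entries of $S$. For $\tau\ge1$, it therefore exceeds $1/\tau$ in absolute value with probability at most $3\tau/N$.

So with

$$\tau:=\frac{\delta N}{8n^3\binom nm}\ge1,$$

the hypothesis of Proposition 4 fails with probability at most $\delta/2$. Now apply Theorem 4 with $\delta/2$. If $n\ge3m$, then $r\le\sqrt n\,H^{m/d}$ and $r^2/N\le n\rho$. □

### 5.3 Proof of Theorem 3

Here the implied constants depend on $n$ only. Let $K$ be a sufficiently large integer depending on $n$, and assume $\rho\ge K^2$ and $N\ge K\log H$. Put $H_0:=\lfloor H/2\rfloor$ and $\sigma:=[m]$. Choose the windows so that

$$A_\sigma=H_0I+KNe_1e_1^\top+E,$$

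where the entries of $E$ lie in $[0,N)$. Let all other entries of $A$ lie in $[N,2N)$. For the objective take

$$c_j\in[0,N)\ \ (j\le m),\qquad -c_{m+1}\in[N,2N),\qquad -c_j\in[H_0,H_0+N)\ \ (j>m+1).$$

Then $A_\sigma^{-1}=H_0^{-1}(I+O(1/K))$, and the reduced costs of $\sigma$ are $s_j=-c_j+O(N/\rho)$ for $j>m$. Hence $N/2\le s_{m+1}\le3N$, and $s_j\ge H/4$ for $j>m+1$. For every $b\in\operatorname{cone}(A_\sigma)$, the unique optimum of the relaxation is therefore supported on $\sigma$.

*The term $H^{m/d}$.* By Proposition 2, $[\mathbb Z^m:A\mathbb Z^n]\ll1$ with probability at least $3/4$. The group $A\mathbb Z^n/A_\sigma\mathbb Z^m$ then has order $\gg H^m$. Each of its classes contains a vector $b\in\operatorname{cone}(A_\sigma)$ for which (1) is feasible. The coordinates $z_{\bar\sigma}$ of an integer solution determine the class of $b$.

If each of these programs has an optimal solution within distance $P$ of its optimal vertex, it follows that $(P+1)^d\gg H^m$. Since $H$ is large, this gives $P\ge1$ and $P\gg H^{m/d}$.

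*The term $\rho^2N^{-1/(m-1)}$.* Put $a:=A_{m+1}$ and $b:=Da$ for an integer $D\ge1$. Then $b\in\operatorname{cone}(A_\sigma)$. We estimate the probability that $De_{m+1}$ is not the unique optimal solution of (1).

In that event there is a nonzero $v\in\Lambda$ with $De_{m+1}+v\ge0$ and $s^\top v\le0$. Necessarily $v_{m+1}=-k$ with $1\le k\le D$, and $\sum_{j>m+1}v_j\le12k/\rho$. For $q:=v_\sigma$ this gives

$$A_\sigma q=ka+O(kN/\rho).$$

Hence $q_i\asymp k/\rho$ for all $i$, and therefore

$$H_0q+KNq_1e_1=ka+O(kN/\rho).$$

Eliminating the term $ka$ between rows $1$ and $i$, we obtain

$$H_0(a_1q_i-a_iq_1)=KNq_1a_i+O(kN^2/\rho)\qquad(2\le i\le m).$$

The first term on the right is $\asymp KkN^2/\rho$, so it dominates for large $K$. Thus, for a constant $C_n$,

$$1\le a_1q_i-a_iq_1\le Y:=C_nKDN/\rho^2\qquad(2\le i\le m).\tag{11}$$

Fix $a_1$ and the residue of $q_1$ modulo $a_1$, and put $g:=\gcd(q_1,a_1)$. The middle term of (11) is one of at most $Y/g$ multiples of $g$. Each of them allows $g$ residues of $a_i$ modulo $a_1$, and each residue has probability at most $1/N$. The $a_i$ are independent, and there are at most $2N$ residues $q_1$. So (11) has a solution with probability at most $2N(Y/N)^{m-1}$. This is at most $1/4$ for

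$$D:=\Big\lfloor\frac{\rho^2}{C_nK(8N)^{1/(m-1)}}\Big\rfloor.$$

With probability at least $3/4$, then, the only optimal solution is at distance at least $D$ from the optimal vertex. This is trivially true if $D=0$. Both lower bounds hold together with probability at least $1/2$, and the theorem follows. □

**Remark 1** Theorem 2 needs noise in both $A$ and $c$. Example (2) shows that noise in $c$ alone does not help. For noise in $A$ alone, take $A$ as above and $c=-(e_{m+2}+\dots+e_n)$. If $b$ is a nonnegative integer combination of the first $m+1$ columns, then the optimal solutions use only these columns. The counting argument above, applied to $A_{[m+1]}$, then gives proximity $\gg H^m$ for some $b$ with probability at least $3/4$.

## References

1. Aggarwal, D., Regev, O.: A note on discrete Gaussian combinations of lattice vectors. Chic. J. Theor. Comput. Sci. **7**, 1–11 (2016)
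2. Aliev, I., Averkov, G., Jones, W., Oertel, T.: Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579 (2026)
3. Aliev, I., Henk, M., Oertel, T.: Distances to lattice points in knapsack polyhedra. Math. Program. **182**, 175–198 (2020)
4. Baker, R., Masser, D.: Siegel's lemma is sharp for almost all linear systems. Bull. Lond. Math. Soc. **51**(5), 853–867 (2019)
5. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
6. Blum, A., Dunagan, J.: Smoothed analysis of the perceptron algorithm for linear programming. In: Proceedings of SODA, pp. 905–914 (2002)
7. Borst, S., Dadush, D., Mikulincer, D.: Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863 (2022)
8. Celaya, M., Henk, M.: Proximity bounds for random integer programs. Math. Program. **197**, 1201–1219 (2023)
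9. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)
10. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
11. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16**(1), 1–14 (2019)
12. Ekedahl, T.: An infinite version of the Chinese remainder theorem. Comment. Math. Univ. St. Paul. **40**, 53–59 (1991)
13. Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)
14. Impagliazzo, R., Naor, M.: Efficient cryptographic schemes provably as secure as subset sum. J. Cryptol. **9**, 199–216 (1996)
15. Kirshanova, E., Nguyen, H., Stehlé, D., Wallet, A.: On the smoothing parameter and last minimum of random orthogonal lattices. Des. Codes Cryptogr. **88**(5), 931–950 (2020)
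16. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
17. Oertel, T., Paat, J., Weismantel, R.: The distributions of functions related to parametric integer optimization. SIAM J. Appl. Algebra Geom. **4**(3), 422–440 (2020)
18. Röglin, H., Vöcking, B.: Smoothed analysis of integer programming. Math. Program. **110**, 21–56 (2007)
19. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
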